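# WHAT CAN BE IDENTIFIED IN CAUSAL REPRESENTATION LEARNING? THREE KINDS OF COORDINATES AND SEVEN GEOMETRIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

What a latent variable model identifies is usually worked out one model family at a time. We determine the possible answers for all families at once. Take any class of models with injective decoders in which the origin, unit and sign of each latent coordinate are arbitrary. We assume nothing about independence, causal structure or side information, and the decoders may be discontinuous. We prove that the coordinates fall into three kinds. Some are recovered jointly up to birational maps of bounded degree. Some are recovered individually and contribute only their linear or cyclic order. The others enter no identified statistic. If the numbering of the coordinates is also arbitrary, then in every dimension $m\ge2$ there are exactly seven possible answers: coordinatewise affine, Möbius, monotone or circular, jointly affine or projective, and nothing. As a consequence, at most two examples of ambiguity prove that an identifiability theorem is exact. A second consequence is a new identifiability theorem: any nonconstant label that depends on three latent vectors through an unknown symmetric, unit-free rule disentangles all coordinates.

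## 1 INTRODUCTION

Identifiability theorems start from very different assumptions and keep reaching the same conclusions. The latents are recovered up to permutation and scaling, up to coordinatewise monotone maps, or up to an affine map (Hyvärinen et al., 2019; Khemakhem et al., 2020; Roeder et al., 2021). Anonymous (2027) asks which functions of the latents such a theorem determines. That paper answers the question for the normalized iVAE by realizing every symmetry inside the model class, and observes that the realization must be redone for each new family. We ask the question for all families together: *which sets of statistics can be the identified content of a model?*

**A two-coordinate example.** Encode a few observations as points of the plane, and write $[abc]$ for the signed area of the triangle formed by samples $a,b,c$. Table 1 lists six statistics and the geometries in which each is identified. Our classification says that every class of models with unlabeled, unit-free coordinates behaves exactly like one of these geometries, or identifies nothing. Suppose, for instance, that a model identifies the absolute value of Kendall's $\tau$. Then it recovers both coordinates up to order and monotone maps. One cannot obtain this single number while leaving the representation entangled.

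Table 1: Statistics of two latent coordinates. The geometries are defined in Table 3.

| Statistic | Identified in |
|---|---|
| absolute Pearson correlation of three samples | $\mathsf{Scale}$ |
| unordered pair of coordinatewise cross-ratios of four samples | $\mathsf{Scale},\mathsf{Mob}$ |
| absolute Kendall's $\tau$ of three samples | $\mathsf{Scale},\mathsf{Mono}$ |
| number of coordinates with a negative cross-ratio | $\mathsf{Scale},\mathsf{Mob},\mathsf{Mono},\mathsf{Circ}$ |
| $[123]/[124]$ | $\mathsf{Scale},\mathsf{Aff}$ |
| $[123][145]/([124][135])$ | $\mathsf{Scale},\mathsf{Aff},\mathsf{Proj}$ |

The difficulty is that the ambiguities of a general model class have no given structure. They need not form a Lie group or be continuous, and the statistics are merely measurable. All algebraic and topological structure has to be derived.

**Contributions.**

1. *Three kinds of coordinates* (Section 3). The identified content of any unit-free class consists of an algebraic part and an ordinal part. If the class admits monotone reparameterizations, this holds for arbitrary measurable decoders.
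2. *Seven geometries* (Section 4). For unlabeled coordinates we give the complete list. Realizing every symmetry can then be replaced by exhibiting at most two.
3. *Identification from an unknown label* (Section 5). A nonconstant, symmetric, unit-free labeling rule is itself identified, and it identifies the latents up to its own symmetries.

**Scope.** We classify statistics of the latent values of finitely many independent observations, modulo null sets. The statistics may not consult other parts of the fitted model, such as its graph.

## 2 IDENTIFIED CONTENT AND THE WITNESS GROUP

**Instances and witnesses.** An *instance* consists of a latent vector $Z\in\mathbb R^m$, a Borel decoder $f:\mathbb R^m\to\mathbb R^d$, and a mechanism that produces side information. Two instances are *equivalent* if they give the same law to the observables, which include $X=f(Z)$. A bijection $\psi$ *relabels* an instance by replacing $Z$ with $\psi(Z)$ and $f$ with $f\circ\psi^{-1}$, leaving the observables unchanged. A *class* $\mathcal M$ is a nonempty set of instances. It may be a whole model family or a single equivalence class.

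(A1) Every decoder is injective, and every latent law has an almost everywhere positive density.

Let $\mathsf{All}$ be the group, modulo null sets, of measurable bijections between conull subsets of $\mathbb R^m$ that preserve null sets in both directions. Under (A1), two equivalent instances have a *witness* $f'^{-1}\circ f\in\mathsf{All}$, which carries one latent law to the other (cf. Xi & Bloem-Reddy, 2023). Let $G$ be the group generated by all witnesses. It acts on tuples $c=(c_1,\dots,c_n)\in(\mathbb R^m)^n$ entry by entry.

**Definition 1 (Identified content).** *$V_n(\mathcal M)$ is the set of $h\in L^\infty((\mathbb R^m)^n)$ such that, for all equivalent instances in $\mathcal M$ and independent observations $X_1,\dots,X_n$,*
$$h(f^{-1}X_1,\dots,f^{-1}X_n)=h(f'^{-1}X_1,\dots,f'^{-1}X_n)\quad\text{a.s.}$$

Thus $V_n(\mathcal M)=\mathrm{Inv}_n(G):=\{h:h\circ g=h\text{ a.e. for all }g\in G\}$, whether or not the witnesses themselves form a group.

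Let $\mathcal A$ be the group of maps $z\mapsto(\lambda_iz_i+\tau_i)_i$ with all $\lambda_i\ne0$. Call $\psi\in\mathsf{All}$ *regular* if almost all of $\mathbb R^m$ is covered by countably many measurable sets, on each of which $\psi$ agrees with a $C^1$ diffeomorphism between open sets. The regular maps form a group $\mathsf{Reg}$.

(A2) *Arbitrary units:* $\mathcal M$ is closed under relabeling by $\mathcal A$.

(A3) Every witness is regular.

(A4) *Arbitrary numbering:* $m\ge2$, and $\mathcal M$ is closed under permutations of the coordinates.

Assumption (A3) holds whenever the decoders are differentiable almost everywhere with Jacobian of rank $m$ (Lemma 8). This covers smooth embeddings, injective ReLU networks and decoders with jumps.

Table 2: What the assumptions do.

| Assumption | Purpose | Without it |
|---|---|---|
| (A1) | latents are functions of observations | Definition 1 does not apply |
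| (A2) | gives $\mathcal A\le G$ | every subgroup of $\mathsf{Reg}$ is a witness group |
| (A3) | witnesses have derivatives | not needed in Corollary 3; open in general |
| (A4) | makes the list finite | infinitely many answers (Section 3) |

The group $\mathcal A$ is transitive on pairs of points that share no coordinate, so under (A2) both $V_1$ and $V_2$ are trivial. Anonymous (2027) obtains single-sample content by normalizing population moments. Here a statistic can normalize by sample moments, and content appears from $n=3$ on.

## 3 THREE KINDS OF COORDINATES

For $P\subseteq[m]$ write $z_P$, $c_P$ and $g_P$ for the coordinates in $P$. A *birational* map is a rational map with a rational inverse. *The circle* is $\mathbb R\cup\{\infty\}$.

**Theorem 2 (Structure of the identified content).** *Under (A1) to (A3) there are disjoint, possibly empty sets $P,O_{\rm lin},O_{\rm cyc}\subseteq[m]$ with the following properties. Put $O=O_{\rm lin}\cup O_{\rm cyc}$.*

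(a) ***Algebraic coordinates.*** *For $g\in G$, the map $g_P$ is a birational function of $z_P$ alone. Its degree is bounded uniformly over $G$.*

(b) ***Ordinal coordinates.*** *For $g\in G$ there is a permutation $\pi$ of $O$, preserving both parts, such that $g_{\pi(i)}(z)=\phi_i(z_i)$ a.e. for $i\in O$. Here $\phi_i$ is a homeomorphism of $\mathbb R$ if $i\in O_{\rm lin}$, and of the circle if $i\in O_{\rm cyc}$. Let $\sigma_g$ be the signed permutation given by $\pi$ and the orientations of the $\phi_i$.*

(c) ***Exact content.*** *Record $c_P$, the linear order of the samples in each coordinate of $O_{\rm lin}$, and their cyclic order in each coordinate of $O_{\rm cyc}$. For every $n$, $V_n(\mathcal M)$ consists exactly of the bounded measurable functions of this record that are invariant under all pairs $(g_P,\sigma_g)$. Here $\sigma_g$ permutes and reverses the orders.*

No identified statistic depends on a coordinate outside $P\cup O$. The pairs $(g_P,\sigma_g)$ are described by finitely many real parameters, however large $G$ is.

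**Where the alternative comes from.** Pull back the infinitesimal shifts and rescalings by the elements of $G$, and evaluate the resulting measurable vector fields at $n$ points. If they move the points independently, every invariant is locally constant and can record only orders (Lemma 9). If they satisfy even one linear relation at a tuple without ties, rescaling turns that relation into a difference equation, whose measurable solutions are polynomials (Lemma 10). Finally, a statistic that depends on an order jumps across coordinate hyperplanes. A map that preserves it must preserve those hyperplanes (Lemma 11). This last step uses no derivatives.

**Corollary 3 (Arbitrary measurable decoders).** *Suppose $\mathcal M$ satisfies (A1) and is closed under smooth coordinatewise diffeomorphisms. Then Theorem 2 holds with $P=\emptyset$, without (A3).*

Every degree occurs in (a). The maps $(z_1,z_2)\mapsto(\lambda_1z_1+\tau_1,\ \lambda_2z_2+p(z_1))$ with $\deg p\le k$ form a group. A ratio of two divided differences of order $k+1$ is invariant under this group and not under the next one. Labeled coordinates therefore allow infinitely many answers.

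## 4 UNLABELED COORDINATES: EXACTLY SEVEN GEOMETRIES

Table 3: Seven subgroups of $\mathsf{All}$. The first four also include all permutations of the coordinates.

| Group | Maps | Listed groups directly below it |
|---|---|---|
| $\mathsf{Scale}$ | coordinatewise affine | none |
| $\mathsf{Mob}$ | coordinatewise $t\mapsto(\alpha t+\beta)/(\gamma t+\delta)$ | $\mathsf{Scale}$ |
| $\mathsf{Mono}$ | coordinatewise homeomorphisms of $\mathbb R$ | $\mathsf{Scale}$ |
| $\mathsf{Circ}$ | coordinatewise homeomorphisms of the circle | $\mathsf{Mob},\mathsf{Mono}$ |
| $\mathsf{Aff}$ | affine | $\mathsf{Scale}$ |
| $\mathsf{Proj}$ | projective | $\mathsf{Aff}$ |
| $\mathsf{All}$ | all; only constants are invariant | $\mathsf{Circ},\mathsf{Proj}$ |

**Theorem 4 (Seven geometries).** *Under (A1) to (A4), let $\Gamma$ be the smallest group in Table 3 that contains every witness. Then*
$$V_n(\mathcal M)=\mathrm{Inv}_n(\Gamma)\qquad\text{for all }n.$$
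*If $\Gamma$ is $\mathsf{Scale}$, $\mathsf{Mob}$, $\mathsf{Aff}$ or $\mathsf{Proj}$, then $G=\Gamma$. The seven answers are distinct, and each occurs.*

**Corollary 5.** *Under (A1) to (A4):*

(a) *If any nonconstant statistic is identified, then all witnesses are projective or all lie in $\mathsf{Circ}$.*

(b) *If the witnesses are continuous on $\mathbb R^m$, then $\Gamma$ is $\mathsf{Scale}$, $\mathsf{Mono}$, $\mathsf{Aff}$ or $\mathsf{All}$.*

(c) *Suppose all witnesses lie in a listed group $\Gamma'$. Its invariants are exactly the identified content if and only if, for each of the at most two groups directly below $\Gamma'$, some witness lies outside that group.*

By (b), the three familiar guarantees are the only nontrivial ones available with continuous witnesses. The other three symmetries arise in ordinary models once a decoder may be singular on a null set. Independent Cauchy priors are closed under $\mathsf{Mob}$, and multivariate Cauchy priors under $\mathsf{Proj}$ (Knight & Meyer, 1976).

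**Example 6 (The iVAE).** Take an equivalence class of iVAEs with statistics $T(z)=z$ that satisfy the variability condition of Khemakhem et al. (2020). By their Theorem 1 the witnesses are affine. The geometry is $\mathsf{Scale}$ if all witnesses are monomial, and $\mathsf{Aff}$ otherwise. Now close the class under smooth coordinatewise diffeomorphisms. Under monotone closure the single-sample content collapses (Anonymous, 2027), but Theorem 4 separates the two cases. The first becomes $\mathsf{Mono}$ and keeps all ranks up to signed permutation. The second becomes $\mathsf{All}$ and identifies nothing for any $n$.

## 5 GETTING THE LATENTS BACK FROM AN UNKNOWN LABEL

Let $m\ge2$, and let $(Z_1,\dots,Z_n)$ have any positive joint density. We observe $X_a=f(Z_a)$, with $f$ injective, and a bounded label $Y$ satisfying
$$\mathbb E[Y\mid Z_1,\dots,Z_n]=h(Z_1,\dots,Z_n).$$
The rule $h$ is unknown. We assume only that it is measurable, not a.e. constant, and $\mathsf{Scale}$-invariant. For example, an annotator may pick the odd one out of three items by any procedure that treats attributes symmetrically and ignores their units. A *rank statistic* is a function of the orders of the samples in the coordinates.

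**Theorem 7 (Identification from an unknown rule).** *Suppose two such models $(f,h)$ and $(f',h')$ give the same law to $(X_1,\dots,X_n,Y)$, and that $\psi=f'^{-1}\circ f$ is regular. Then $h'=h$ a.e., and $\psi$ lies in the largest listed group $\Gamma_h$ that preserves $h$. This group is not $\mathsf{All}$. For $n=3$, it is $\mathsf{Mono}$ if $h$ is a rank statistic and $\mathsf{Scale}$ otherwise.*

Every element of $\Gamma_h$ is an ambiguity of the model, so the conclusion is exact. No independence, variability or parametric condition is used.

## 6 RELATED WORK, LIMITATIONS, AND CONCLUSION

Xi & Bloem-Reddy (2023) characterize the witnesses of a given model and define identifiability of downstream tasks. Anonymous (2027) computes the exact content for one family. Zaghw et al. (2026) determine the reparameterizations that preserve constructive causal abstractions. These works do not classify the contents that can occur. Shu et al. (2020) and Kleindessner & von Luxburg (2014) identify latents from comparisons made by a known rule.

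Classifications of transformation groups have a long history. In one dimension, Alper (1987) classifies measurement scales and Giblin & Markovic (2006) classify continuously transitive circle groups. Linear and cyclic orders appear in the classification of reducts of countable orders (Cameron, 1976; Linman & Pinsker, 2015; Simon, 2018), which parallels Corollary 3. The Lie algebras in Lemma 12 are classical (Kobayashi & Nagano, 1964), and Demazure (1970) describes algebraic groups of birational maps that contain a maximal torus. Our contribution is the reduction of an arbitrary group of regular, possibly discontinuous maps to these algebraic and ordinal cases.

Several proof ideas are borrowed. Cheng et al. (2023) turn a failure of interpolation in affine-invariant control systems into a linear identity for all shifts and rescalings, and Lemma 10 starts in the same way. Its differencing is that of the Darmois–Skitovich theorem (Kagan et al., 1973). Lemma 9 is a Steinhaus-type argument in the style of Járai (2005). The metric in Lemma 11 adapts the neighborhood distance of Lovász & Szegedy (2010).

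**Limitations.** We do not know whether (A3) can be removed in general. Independent samples have no ties, so relations such as "these two views have the same content" lie outside Definition 1. Classes with a fixed latent metric violate (A2). All results are at the population level.

**Conclusion.** When latent units are arbitrary, identified content is algebraic or ordinal. When the numbering is arbitrary too, it is one of seven geometries, and the assumptions of a model serve only to select among them.

## A REGULAR MAPS AND THEIR VECTOR FIELDS

**Lemma 8.** *Under (A1), if the decoders are differentiable a.e. with Jacobian of rank $m$, then (A3) holds. Every a.e. differentiable element of $\mathsf{All}$ is regular. In particular, the first six groups of Table 3 lie in $\mathsf{Reg}$.*

*Proof.* An a.e. differentiable map agrees with $C^1$ maps on countably many sets that cover almost all of its domain (Federer, 1969, 3.1.8 and 3.1.16). The derivatives agree a.e. on these sets. A $C^1$ map of rank $m$ has local $C^1$ left inverses, so $f'^{-1}\circ f$ also agrees with $C^1$ maps on such a cover. Now let any $\psi\in\mathsf{All}$ agree with a $C^1$ map on a set $K$. By Sard's theorem, the critical points in $K$ have null image under $\psi$, so they form a null set. The inverse function theorem applies at the remaining points. □

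Call $x$ *good* for $\chi\in\mathsf{Reg}$ if $\chi$ agrees with a local $C^1$ diffeomorphism $\Psi$ on a set of density one at $x$. Almost every point is good. At a good point we take $\chi(x)$ and $D\chi(x)$ from $\Psi$; they do not depend on its choice. Good points and derivatives respect composition and inversion.

For a vector field $v$ put $\chi^*v=(D\chi)^{-1}(v\circ\chi)$. If $v$ is continuous, then $\chi^*v$ is approximately continuous at good points. Hence a component of $\chi^*v$ that equals a polynomial a.e. equals it at every good point.

For the next two lemmas, fix a group $\mathcal A\le G\le\mathsf{Reg}$ and a partition $[m]=P\sqcup Q$. A *chart family* is a set $\mathcal X$ with $G\subseteq\mathcal X\subseteq\mathsf{Reg}$ and $\mathcal XG\subseteq\mathcal X$, such that every $\chi\in\mathcal X$ satisfies $\chi^{-1}\mathcal A\chi\subseteq G$ and $\chi_P$ is a birational function of $z_P$. Put
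$$\mathfrak a_Q=\mathrm{span}\{\partial_i,\ z_i\partial_i:i\in Q\},\qquad\mathfrak V=\mathrm{span}\{\chi^*v:\chi\in\mathcal X,\ v\in\mathfrak a_Q\}.$$
The space $\mathfrak V$ is $G$-invariant, and its fields take values in $\mathbb R^Q$. For a tuple $c$, let $E(c)\subseteq(\mathbb R^Q)^n$ be the span of the vectors $(\chi^*v(c_a))_{a\le n}$, over all $v\in\mathfrak a_Q$ and all $\chi\in\mathcal X$ for which every $c_a$ is good. A tuple is *tie-free* if no two of its points share a coordinate.

**Lemma 9 (Full span gives local constancy).** *If $E(c^0)=(\mathbb R^Q)^n$, then near $c^0$ every $h\in\mathrm{Inv}_n(G)$ is a.e. a function of $c_P$.*

*Proof. Step 1 (a word and its smooth model).* Let $K=n|Q|$. Choose $(\chi_k,v_k)$, $k\le K$, whose vectors form a basis of $E(c^0)$. Let $\Psi_{k,a}$ be a local diffeomorphism representing $\chi_k$ at $c^0_a$. Write $T_s$ for translation by $s\in\mathbb R^m$. For $\theta=(s,t)=(s_k,t_k)_{k\le K}$ put
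$$W_\theta=S_K\circ\dots\circ S_1,\qquad S_k=T_{-s_k}\circ\chi_k^{-1}\circ e^{t_kv_k}\circ\chi_k\circ T_{s_k}.$$
Each $W_\theta$ lies in $G$ and fixes $z_P$. Using Borel representatives and Fubini's theorem, for a.e. $c$ we have
$$h(W_\theta c)=h(c)\quad\text{and}\quad(W_\theta c)_P=c_P\qquad\text{for a.e. }\theta.\tag{1}$$
Define $\Phi(c,\theta)$ by the same word, using $\Psi_{k,a}$ in place of $\chi_k$ on the $a$th point. This map is $C^1$ near $(c^0,0)$, and $\Phi(c^0,0)=c^0$. Its $t$-derivatives there are the chosen basis vectors.

*Step 2 (the word usually equals its model).* Use the maximum norm. Let $\theta$ be uniform on $\{|\theta|\le r\}$, and let $|c-c^0|\le r$. In the model, the input to $\Psi_{k,a}$ is $y+s_k$, where $y$ depends only on $c$ and on earlier parameters. The input to $\Psi_{k,a}^{-1}$ is $e^{t_kv_k}\Psi_{k,a}(y+s_k)$.

Condition on all parameters except $s_k$. Both inputs then have density $O(r^{-m})$. They lie within $O(r)$ of $c^0_a$ and $\Psi_{k,a}(c_a^0)$, respectively. These are density points of the sets $\{\chi_k=\Psi_{k,a}\}$ and $\{\chi_k^{-1}=\Psi_{k,a}^{-1}\}$. A union bound gives
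$$\Pr\big(W_\theta c\ne\Phi(c,\theta)\big)\le\varepsilon(r),\qquad\varepsilon(r)\to0\text{ as }r\to0,\tag{2}$$
uniformly over *all* such $c$.

*Step 3 (the model covers a cube).* The implicit function theorem solves $\Phi_Q(c,s,t)=y$ for $t$ as a $C^1$ function of $(c,s,y)$, vanishing at $(c^0,0,c^0_Q)$. Hence there is $\eta\in(0,1)$ with the following property for all small $r$. Let $B=B_P\times B_Q$ be the cube of radius $\eta r$ about $c^0$. Whenever $c\in B$ and $|s|\le\eta r$, the image of $\{|t|\le r\}$ under $\Phi_Q(c,s,\cdot)$ contains $B_Q$. This map is uniformly Lipschitz. So there is $\kappa>0$, independent of $r$, such that
$$\Pr\big(\Phi_Q(c,\theta)\in F\big)\ge\kappa\,|F|/|B_Q|\qquad\text{for }c\in B\text{ and Borel }F\subseteq B_Q.\tag{3}$$

Fix $r$ with $\varepsilon(r)<\kappa/2$. By (1) to (3), for a.e. $c\in B$ the set $\{y\in B_Q:h(c_P,y)\ne h(c)\}$ has less than half the measure of $B_Q$. For fixed $c_P$, at most one value of $h(c)$ has this property. □

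**Lemma 10 (A missing direction gives polynomials).** *Let $c$ be tie-free, and let $\nu\in(\mathbb R^Q)^n$ be orthogonal to $E(c)$ with $\nu_{a,i}\ne0$. Then for every $w\in\mathfrak V$, the component $w_i$ is a.e. a polynomial of degree less than $k=m(n-1)$.*

*Proof.* It suffices to treat $w=\chi^*v$. Products of vectors below are coordinatewise. For a.e. $(\lambda,\tau)\in\mathbb R^{2m}$, all $c_b$ are good for the chart $z\mapsto\chi(\lambda z+\tau)$. Hence $\sum_b\nu_b\cdot\lambda^{-1}w(\lambda c_b+\tau)=0$. Multiplying by $\prod_l\lambda_l$ gives
$$\sum_bF_b(\lambda,\lambda c_b+\tau)=0\ \text{ a.e.},\qquad F_b(\lambda,y)=\sum_{j\in Q}\nu_{b,j}\,w_j(y)\prod_{l\ne j}\lambda_l .$$

The shift $(\lambda,\tau)\mapsto(\lambda+s,\tau-sc_b)$ fixes $\lambda c_b+\tau$, and $F_b$ has degree at most $m-1$ in $\lambda$. So any $m$ differences along shifts of this kind remove the $b$th term. Apply such differences for every $b\ne a$.

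On the surviving term, each shift acts by $(\lambda,y)\mapsto(\lambda+s,\ y+s(c_a-c_b))$. The increment $u=s(c_a-c_b)$ is arbitrary because $c$ is tie-free. Shifting $\lambda$ does not change the top-degree part in $\lambda$. Writing $\Delta_u\varphi=\varphi(\cdot+u)-\varphi$, the coefficient of $\prod_{l\ne i}\lambda_l$ therefore yields
$$\Delta_{u_1}\cdots\Delta_{u_k}w_i=0\ \text{ a.e.},\qquad\text{for all }u_1,\dots,u_k\in\mathbb R^m .$$

This is Fréchet's equation. We recall why a measurable solution $\varphi$ is a.e. a polynomial of degree less than $k$. By induction on $k$, each $\Delta_u\varphi$ is a polynomial of degree less than $k-1$. So the translates of $\varphi$ span a finite-dimensional space. Translation is continuous in measure, so it acts on this space as $\exp(\sum_ju_jM_j)$ with commuting matrices $M_j$. By the equation, any product of $k$ of these matrices vanishes. Thus $\varphi(y+u)=\sum_{|\alpha|<k}u^\alpha\varphi_\alpha(y)$ for a.e. $(y,u)$. Fixing a typical $y$ finishes the proof. □

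## B MAPS THAT PRESERVE AN ORDER STATISTIC

**Lemma 11 (Ordinal rigidity).** *Let $\psi\in\mathsf{All}$, with $\psi_P$ a birational function of $z_P$. Let $h,h'\in\mathrm{Inv}_n(\mathcal A)$ be functions of $c_P$ and of the orders of the samples in the other coordinates, with $h'\circ\psi=h$ a.e. Let $O$ and $O'$ be the coordinates outside $P$ on which $h$ and $h'$ depend. Then there are a bijection $\pi:O\to O'$ and circle homeomorphisms $\phi_i$ such that $\psi_{\pi(i)}(z)=\phi_i(z_i)$ a.e. for $i\in O$.*

*Proof.* Replace $h$ by the vector of its $n!$ versions with reordered arguments, and likewise $h'$. Write $h(c)=F_r(c_P)$, where $r$ is the pattern of orders in $c_O$. Each $F_r$ is translation invariant, so we may choose it to be a function of the differences $c_{a,P}-c_{1,P}$.

For each $i\in O$ there are patterns $r,r'$ with $F_r\ne F_{r'}$ on a set of positive measure, which differ by exchanging two adjacent samples in coordinate $i$. After the replacement above, we may take these to be samples 1 and 2. The *wall* between $r$ and $r'$ consists of the $c_O$ in which these two entries are equal and all other comparisons are as in $r$. The same statements hold for $h'$.

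*Step 1 (a metric).* Let $\mu$ be the standard Gaussian law. For every $x\in\mathbb R^P\times[-\infty,\infty]^O$, the function $h(x,\cdot)$ is defined a.e. It depends continuously on $x$ in $L^1(\mu^{n-1})$, by continuity of translation and dominated convergence. Put
$$\delta(x,y)=\|h(x,\cdot)-h(y,\cdot)\|_{L^1(\mu^{n-1})}.$$

Suppose $x$ is finite, $y_P=x_P$, and $y_i\ne x_i$ for some $i\in O$. We claim that $\delta(x,y)>0$. Choose $n-1$ further points whose $O$-coordinates form, with $x_O$, a point of the wall for $i$, and have no ties with $y_O$. On both sides of the wall they form the same pattern $\bar r$ with $y_O$. If $\delta(x,y)=0$, then $F_r(x_P,\cdot)=F_{\bar r}(x_P,\cdot)=F_{r'}(x_P,\cdot)$ a.e. Translation invariance gives $F_r=F_{r'}$ a.e., a contradiction.

Choose open conull sets $W,W'\subseteq\mathbb R^P$ between which $\psi_P$ is a diffeomorphism. Define $\delta'$ from $h'$ and $\psi_\#\mu$. On $Y=W\times\mathbb R^O$ and $Y'=W'\times\mathbb R^{O'}$ put
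$$\rho(x,y)=|\psi_P(x_P)-\psi_P(y_P)|+\delta(x,y),\qquad\rho'(x,y)=|x_P-y_P|+\delta'(x,y).$$
By the claim and compactness of the extended cube, both are metrics that induce the Euclidean topology.

*Step 2 (continuity).* Let $\mathrm{pr}$ and $\mathrm{pr}'$ be the projections onto the coordinates $P\cup O$ and $P\cup O'$. By Fubini's theorem there is a conull set $X_0$ such that
$$\rho'(\mathrm{pr}'\psi x,\mathrm{pr}'\psi y)=\rho(\mathrm{pr}\,x,\mathrm{pr}\,y)\qquad\text{for }x,y\in X_0.$$
The closure of $\{(\mathrm{pr}\,x,\mathrm{pr}'\psi x):x\in X_0\}$ in $Y\times Y'$ is therefore the graph of an isometry $\bar\psi:U\to U'$ between conull sets.

These sets are open. Indeed, for $x\in U$, a closed ball of small radius $\epsilon$ about $\bar\psi x$ is compact. Any $y$ with $\rho(x,y)<\epsilon$ is a limit of points of $U$ whose images lie in that ball, so $y\in U$. The same argument applies to $U'$.

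Thus $\bar\psi$ is a homeomorphism of open sets, and $|O|=|O'|$ by invariance of domain. Since $\bar\psi\circ\mathrm{pr}=\mathrm{pr}'\circ\psi$ a.e., it preserves null sets in both directions. From now on we work in $Y$ and $Y'$ and write $\psi$ for $\bar\psi$.

*Step 3 (ties are preserved).* Call $c$ a *jump point* of $h$ if in no neighborhood of $c$ is $h$ a.e. a function of $c_P$. The group $\mathcal A$ preserves jump points. The map $\psi$ sends jump points of $h$ in $U^n$ to jump points of $h'$, and every jump point of $h'$ has a tie in a coordinate of $O'$.

Fix $i\in O$. A tuple is a jump point if $c_O$ is on the wall for $i$ and $c_P$ is a density point of $\{F_r\ne F_{r'}\}$. By Fubini's theorem, some pair $(x,y)$ that agrees exactly in coordinate $i$ extends to a jump point $(x,y,w)$ for a set of $w$ of positive measure. The group $\mathcal A$ is transitive on pairs that agree exactly in coordinate $i$, so all such pairs have this property.

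Take such a pair in $U$. For a.e. $w$, the points of $w$ lie in $U$, and their images have no ties with each other or with $\psi x,\psi y$. Hence $\psi x$ and $\psi y$ share a coordinate in $O'$. By continuity this holds for all $x,y\in U$ with $x_i=y_i$.

*Step 4 (hyperplanes are preserved).* Let $U_i$ be the projection of $U$ to coordinate $i\in O$. For $u\in U_i$ put $H=\{z\in U:z_i=u\}$, and fix $y\in H$. By Step 3, the relatively closed sets $H_j=\{z\in H:\psi_j(z)=\psi_j(y)\}$, $j\in O'$, cover $H$. So their relative interiors have dense union.

By invariance of domain, $\psi$ maps the interior of $H_j$ onto an open subset of the hyperplane $\{z_j=\psi_j(y)\}$. Two nonempty such images with different $j$ would contain two points sharing no coordinate, contrary to Step 3. Hence $H=H_j$ for a unique $j=j_i(u)$. Write $\phi_i(u)$ for the value of $\psi_j$ on $H$.

In an open box inside $U$, consider for each $j$ the values of $u$ for which $\psi_j$ is constant on the slice $z_i=u$. These sets are relatively closed, disjoint, and cover an interval. So $j_i$ is locally constant and $\phi_i$ is continuous.

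For $z\in U$, the map $i\mapsto j_i(z_i)$ is injective. Otherwise two hyperplanes through $z$ would both map onto neighborhoods of $\psi z$ in one hyperplane, contradicting injectivity of $\psi$. By density, this map is a bijection $O\to O'$ for every $z_O\in\prod_iU_i$. Two bijections cannot differ in exactly one place, so each $j_i$ is a constant $\pi(i)$. Since the graph of $\psi$ is closed, $U=W\times\prod_iU_i$. Each $\phi_i$ is then a homeomorphism between dense open subsets of $\mathbb R$, with closed graph.

*Step 5 (at most one cut).* On each component of $U_i$, the map $\phi_i$ is monotone. Its graph is closed, so it tends to infinity at every finite endpoint. A bounded component would thus map onto $\mathbb R$, leaving no values for the other components. Hence $U_i=\mathbb R$ or $U_i=\mathbb R\setminus\{p\}$.

In the first case $\phi_i$ is a homeomorphism of $\mathbb R$. In the second, it maps the two half-lines onto the components of some $\mathbb R\setminus\{q\}$. Setting $\phi_i(p)=\infty$ and $\phi_i(\infty)=q$ gives a circle homeomorphism. □

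## C PROOFS FOR SECTION 3

*Proof of Theorem 2. Step 1 (algebraic coordinates).* Call $P$ *algebraic* if the functions $g_i$, for $i\in P$ and $g\in G$, are rational functions of $z_P$ of bounded degree. Since $G$ is a group, each $g_P$ is then birational. Unions of algebraic sets are algebraic. Let $P$ be the largest one, which gives (a). Apply Appendix A with $Q=[m]\setminus P$ and $\mathcal X=G$.

Let $S$ be the set of $i\in Q$ for which the components $w_i$, $w\in\mathfrak V$, are polynomials of bounded degree. We show that $S$ is empty. Put $Q'=Q\setminus S$ and $d_0=\dim\{w_S:w\in\mathfrak V\}<\infty$. For every tie-free $c$, Lemma 10 and the definition of $d_0$ give
$$E(c)\supseteq(\mathbb R^{Q'})^n,\qquad\dim E(c)\le n|Q'|+d_0.\tag{4}$$

Fix $g\in G$. If all $c_a$ are good for $g$, the chain rule shows that $(Dg(c_a))_a$ maps $E(c)$ onto $E(gc)$. Suppose $Dg(x)\mathbb R^{Q'}\ne\mathbb R^{Q'}$ on a set of positive measure. Choose $n>d_0$ good points in that set such that $c$ and $gc$ are tie-free. Then $E(gc)$ contains $\prod_a\big(\mathbb R^{Q'}+Dg(c_a)\mathbb R^{Q'}\big)$, which has dimension at least $n|Q'|+n$. This contradicts (4). So $Dg$ preserves $\mathbb R^{Q'}$ a.e.

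For $i\in S$, the field $g^*\partial_i$ therefore takes values in $\mathbb R^Q\setminus\mathbb R^{Q'}$ a.e. It has a nonzero polynomial component $j\in S$. The identity
$$g^*(z_i\partial_i)=g_i\cdot g^*\partial_i,\tag{5}$$
read in component $j$, shows that $g_i$ is rational of bounded degree. Its derivatives along $\mathbb R^{Q'}$ vanish, so it depends only on $z_{P\cup S}$. Thus $P\cup S$ is algebraic, and $S=\emptyset$ by maximality.

*Step 2 (only orders remain).* Now (4) gives $E(c)=(\mathbb R^Q)^n$ for every tie-free $c$. By Lemma 9, each $h\in\mathrm{Inv}_n(G)$ is locally a function of $c_P$ on the tie-free set. Each component of that set is a product of a convex set of $c_P$ and a convex set of $c_Q$. So $h$ is a function of $c_P$ and the orders in $c_Q$.

*Step 3 (ordinal coordinates).* Let $O$ be the set of coordinates outside $P$ on which some invariant depends. Apply Lemma 11 with $h'=h$ to each invariant. It shows that every $g\in G$ permutes $O$ and acts there by circle homeomorphisms $\phi_i^g$.

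Let $O_{\rm lin}$ consist of those $i\in O$ with $\phi^g_i(\infty)=\infty$ for all $g$, and let $O_{\rm cyc}$ be the rest. The identity $\phi_i^{g'g}=\phi^{g'}_{\pi(i)}\circ\phi_i^g$, where $\pi$ belongs to $g$, shows that $\pi$ preserves $O_{\rm lin}$. This proves (b).

*Step 4 (cyclic shifts).* Let $i\in O_{\rm cyc}$, and choose $g$ such that $\phi=\phi_i^g$ moves $\infty$. The element $g^{-1}T_{e_{\pi(i)}}g\in G$ fixes $z_P$ and $z_{O\setminus\{i\}}$. It acts on $z_i$ by the orientation-preserving circle map $\kappa=\phi^{-1}(\phi+1)$, which moves $\infty$.

Put $s=\kappa^{-1}(\infty)\in\mathbb R$. If $t_1<\dots<t_{n-1}<s<t_n$, then $\kappa t_n<\kappa t_1<\dots<\kappa t_{n-1}$. Every pattern of orders has a nonempty open set of representatives of this form. So every invariant is unchanged by a cyclic shift of the order in coordinate $i$, and is therefore a function of the record in (c). Finally, $g$ acts on records through $(g_P,\sigma_g)$. This gives both inclusions in (c). □

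*Proof of Corollary 3.* Apply Steps 1 and 2 to the subgroup of smooth coordinatewise diffeomorphisms. Its only algebraic set is empty, so all its invariants are rank statistics. The same then holds for $G$. Steps 3 and 4 apply to $G$ with $P=\emptyset$ and do not use regularity. □

## D PROOFS FOR SECTION 4

Let $\mathsf{Scale}\le G\le\mathsf{Reg}$. Apply Appendix A with $P=\emptyset$, $\mathfrak a=\mathfrak a_{[m]}$, and the chart family
$$\mathcal X=\{\chi\in\mathsf{Reg}:\chi^{-1}\mathcal A\chi\subseteq G\}.$$
This family is also closed under left multiplication by $\mathcal A$.

**Lemma 12 (The algebraic case).** *If some $G$-invariant is not a rank statistic, then $\mathcal X=G$, and $G$ is $\mathsf{Scale}$, $\mathsf{Mob}$, $\mathsf{Aff}$ or $\mathsf{Proj}$.*

*Proof. Step 1 (a Lie algebra).* By Lemma 9, $E(c)$ is a proper subspace for some tie-free $c$. By Lemma 10 and permutation invariance, $\mathfrak V$ consists of polynomial fields of bounded degree. By (5), every $\chi\in\mathcal X$ is rational.

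Let $w=\chi^*v$ with $v\in\mathfrak a$. Near a point where $\chi$ is a local diffeomorphism, the elements $\varphi_t=\chi^{-1}e^{tv}\chi\in G$ form the flow of $w$ for small $t$. For $u\in\mathfrak V$ we have $\varphi_t^*u\in\mathfrak V$. Since $\mathfrak V$ is finite-dimensional, differentiating at $t=0$ gives $[w,u]\in\mathfrak V$. So $\mathfrak V$ is a Lie algebra containing $\mathfrak a$.

*Step 2 (four possibilities).* The algebra $\mathfrak V$ is closed under partial derivatives. It is the sum of its weight spaces under diagonal scalings, where $z^\alpha\partial_j$ has weight $\alpha-e_j$. By permutation invariance, its linear fields are either the diagonal ones or all linear fields.

Suppose they are diagonal. Differentiating a homogeneous field of degree $k\ge2$ down to degree one shows that it has the form $\sum_i\beta_iz_i^k\partial_i$. The summands have distinct weights, so each lies in $\mathfrak V$. Since $[z_i^{k-1}\partial_i,z_i^k\partial_i]=z_i^{2k-2}\partial_i$, the maximal degree is at most two. Thus $\mathfrak V$ is the Lie algebra of $\mathsf{Scale}$ or $\mathsf{Mob}$.

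Suppose instead that all linear fields occur. Then $\mathfrak V$ is $GL_m$-invariant. Let $q\in\mathfrak V$ be homogeneous quadratic, and suppose $q(y)$ is not parallel to $y$ for some $y$. After a linear change of coordinates, $q(e_1)=e_2$. Taking a weight component gives $z_1^2\partial_2\in\mathfrak V$, and hence also $z_2^2\partial_1\in\mathfrak V$. But
$$\big[z_1\partial_2,\big[z_1\partial_2,[z_1^k\partial_2,\ z_2^2\partial_1]\big]\big]=-(2k+4)\,z_1^{k+1}\partial_2,$$
which produces unbounded degrees. So every quadratic field has the form $\ell(z)R$, with $\ell$ linear and $R=\sum_iz_i\partial_i$.

If $w\in\mathfrak V$ is homogeneous cubic, all its partial derivatives are multiples of $R$. Euler's identity gives $w=pR$ for a quadratic form $p$. Then $\partial_jw=(\partial_jp)R+p\,\partial_j$, which forces $p=0$. There are thus no fields of degree three or more, and $\mathfrak V$ is the Lie algebra of $\mathsf{Aff}$ or $\mathsf{Proj}$.

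*Step 3 (the group).* Let $\Gamma$ be the listed group with Lie algebra $\mathfrak V$. The maps $\varphi_t$ of Step 1 are rational, so they coincide with $\exp(tw)\in\Gamma$. Their generators span $\mathfrak V$, so $G$ contains the identity component of $\Gamma$. Every component of $\Gamma$ meets $\mathsf{Scale}$. Hence $\Gamma\subseteq G\subseteq\mathcal X$.

Conversely, let $\chi\in\mathcal X$. After composing with translations on both sides, assume that $\chi$ is an analytic local diffeomorphism fixing $0$. Then $\chi^*R\in\mathfrak V$ vanishes at $0$ and has linear part $R$. So $\chi^*R=R+q$ with $q\in\mathfrak V$ homogeneous quadratic.

Since $[q,R]=-q$, the chart $\chi'=\chi\circ\exp q$ satisfies $\chi'^*R=R$. This says $D\chi'(z)z=\chi'(z)$, so $\chi'$ is linear by its Taylor expansion. If $\Gamma$ is $\mathsf{Aff}$ or $\mathsf{Proj}$, then $\chi'\in\Gamma$. Otherwise $\chi'^*\mathfrak a\subseteq\mathfrak V$ shows that $\chi'$ normalizes the diagonal matrices, so it is monomial. In both cases $\chi\in\Gamma$. □

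*Proof of Theorem 4.* If some invariant is not a rank statistic, Lemma 12 applies. Otherwise apply Steps 3 and 4 of Appendix C with $P=\emptyset$. By (A4), each of $O_{\rm lin}$ and $O_{\rm cyc}$ is empty or equal to $[m]$.

- If both are empty, only constants are invariant.
- If $O_{\rm lin}=[m]$, then $G\le\mathsf{Mono}$. The invariants are the functions of the linear orders that are invariant under signed permutations, and $\mathsf{Mono}$ preserves all of these.
- If $O_{\rm cyc}=[m]$, the same holds with cyclic orders and $\mathsf{Circ}$.

In every case, $G$ lies in a listed group $\Gamma$ with the same invariants.

We next separate the seven answers. By the cases just proved, $\mathsf{Mono}$ and $\mathsf{Circ}$ have only rank invariants. The group $\mathsf{Reg}$, and hence $\mathsf{All}$, has only constants. Let $b,b'$ be the barycentric coordinates of $c_{m+2},c_{m+3}$ with respect to $c_1,\dots,c_{m+1}$.

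- The function $\arctan(b_1b_2'/(b_2b_1'))$ is $\mathsf{Proj}$-invariant. The sum of the arctangents of the coordinatewise cross-ratios is $\mathsf{Mob}$-invariant. So each of the four Lie groups has an invariant that is not a rank statistic.
- The number of coordinates with negative cross-ratio is nonconstant and $\mathsf{Circ}$-invariant. By Lemma 11 it is not $\mathsf{Aff}$-invariant.
- The number of coordinates in which $c_2$ lies between $c_1$ and $c_3$ is invariant under $\mathsf{Mono}$ and not under $\mathsf{Mob}$.
- The function $\arctan b_1$ is invariant under $\mathsf{Aff}$ and not under $\mathsf{Proj}$.

These facts distinguish all seven. They also show that $\Gamma$ is the smallest listed group containing $G$. In the case of Lemma 12 we have $\Gamma=G$. In the other cases $G$ lies in none of the four Lie groups, and $\Gamma$ is the first member of the chain $\mathsf{Mono}<\mathsf{Circ}<\mathsf{All}$ that contains it.

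Finally, the relabelings of one instance by $\Gamma\cap\mathsf{Reg}$ form a class with geometry $\Gamma$. □

*Proof of Corollary 5.* Every listed group other than $\mathsf{All}$ lies in $\mathsf{Circ}$ or $\mathsf{Proj}$, which gives (a). The continuous elements of these two groups lie in $\mathsf{Mono}$ and $\mathsf{Aff}$, which gives (b). Part (c) restates the minimality of $\Gamma$, using that the seven answers are distinct. □

## E PROOF OF THEOREM 7

Both rules compute $\mathbb E[Y\mid X_1,\dots,X_n]$, so $h'\circ\psi=h$ a.e. Let $G=\{g\in\mathsf{Reg}:h\circ g=h\}$. The proof of Theorem 4 places $G$ in a listed group that preserves $h$. This group is not $\mathsf{All}$, so it lies in $\mathsf{Reg}$ and equals $G$. Thus $G=\Gamma_h$. Since $h'$ is $\mathcal A$-invariant, $\psi^{-1}\mathcal A\psi\subseteq G$, that is, $\psi\in\mathcal X$.

If $h$ is not a rank statistic, Lemma 12 gives $\psi\in G$. If $h'$ is not a rank statistic, exchange the two models. Then $\psi$ preserves $h'$, so $h=h'$ and again $\psi\in G$.

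Suppose both are rank statistics. By symmetry they depend on every coordinate, so Lemma 11 gives $\psi\in\mathsf{Circ}$. Also $\mathsf{Mono}\le G$. If $\psi\notin\mathsf{Mono}$, conjugating a coordinate translation by $\psi$ gives an element of $G$ outside $\mathsf{Mono}$, as in Step 4 of Appendix C. Then $G=\mathsf{Circ}$. In all cases $\psi\in G$, and $h'=h\circ\psi^{-1}=h$.

For $n=3$, the group $\mathsf{Mob}$ is transitive on tie-free triples and $\mathsf{Aff}$ is transitive on noncollinear triples. By Fubini's theorem their invariants are constant. So $\Gamma_h$ contains neither group and must be $\mathsf{Scale}$ or $\mathsf{Mono}$. It is $\mathsf{Mono}$ exactly when $h$ is a rank statistic. □
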